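# Federated Feature Selection Without a Shared Seed: A Near-Optimal One-Round Lower Bound for Rank at Least $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

FL-Sailer selects genomic features in one round. Each client uses its own randomness to compute $d$ scores, and the server samples features from their average. The analysis requires the sample to be a subspace embedding of the pooled rank-$r$ matrix, with error $\epsilon=\Theta(\sqrt{r\log r/d})$ when a constant fraction of the features is kept.

We determine the worst-case cost of this guarantee, up to logarithmic factors, when $r\,\mathrm{polylog}\,d\le d\le r^2$ and there are at least $1+\log_2 r$ clients. Every one-round private-coin protocol that keeps at most half of the features needs messages of $\widetilde\Omega(rd)$ bits, even on binary data. This is the cost of sending a basis of the raw cell profiles. The bound holds for arbitrary messages and arbitrary nonnegative feature weights. With a shared random seed, $\widetilde O(r^2+\sqrt r\,d)$ bits suffice. The main tool is a lifting theorem showing that, along a random combination of a client's rows, any short message behaves like a linear sketch.

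## 1 Introduction

A single-cell accessibility matrix has one binary row per cell and hundreds of thousands of columns. When its rows are spread over several institutions, the cost of training a joint model grows with the number of columns. It is therefore natural to agree on a subset of the columns first. This agreement takes communication of its own, since a column can be unimportant at every institution and essential in the pooled matrix.

FL-Sailer (Zhang et al., 2026) handles this step in Phase 1 of its Algorithm 1. Each client draws a private Gaussian sketch and uploads $d$ local leverage scores, which the server averages. Its convergence theorem and its results on cell-type separation rely on the subspace embedding of its Lemma 4.1. That lemma concerns the scores of the *pooled* matrix, and the passage from local to pooled scores is supported by a biological argument and by experiments (Remark B.2).

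We ask whether a better choice of messages could secure the embedding on all inputs, while keeping **three properties** of Phase 1: one round, independent randomness at the clients, and messages much shorter than the data. For a polynomial range of parameters, no such choice exists. Our contributions are:

- **A near-optimal lower bound.** Let $d\le r^2$ and $\epsilon^2\ge r/d$. With $N$ clients, any one-round private-coin protocol that keeps at most $d/2$ features needs $\widetilde\Omega(r^{2-1/(N-1)}/\epsilon^2)-r^2$ bits per message (Theorem 5.1). At FL-Sailer's accuracy this is $\widetilde\Omega(rd)$, provided $N\ge1+\log_2r$ and $d\ge r\log^{14}d$.

- **A lifting theorem for arbitrary messages.** Consider a $b$-bit message about an $n\times d$ Gaussian matrix, with $n\le d\le n^2\le b$. Given suitable side information, a random combination of the rows is smooth outside $O(b/n)$ directions, up to relative entropy $O(b/n^2)$. Both bounds hold in expectation (Theorem 4.1).

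- **Protocols that identify the cause.** A shared seed lowers the cost to $\widetilde O(r^2+\sqrt r\,d)$. Without a seed, a constant number of clients can still save a power of $r$ when $d\ge r^{3/2}$ (Theorem 6.1).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the two tools behind the lower bound, which is stated in Section 5. Section 6 gives the protocols. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 The Centralized Baseline: Sampling and Sketching Leverage Scores

Sampling $O(r\log r/\epsilon^2)$ columns by leverage scores, or by constant-factor overestimates, gives a subspace embedding (Tropp, 2012; Cohen et al., 2015). Drineas et al. (2012) describe how to draw $s$ such indices in one pass with $\widetilde O(sr)$ bits. Mahabadi et al. (2020) and Munteanu and Omlor (2024) also recover approximations of the sampled vectors. To use these sketches in a federation, all clients must use the same random sketching matrix.

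### 2.2 The Distributed Setting: Coresets and Simultaneous Messages

In much of the distributed literature, each vector to be sampled is stored at one site (Boutsidis et al., 2016; Ghadiri et al., 2024). Here every column is split among all the sites. After transposition, this is the vertical model of Huang et al. (2022), which is the closest earlier work. In our notation, they prove an $\Omega(d)$ lower bound for deterministic protocols with any number of rounds. They also show that summing local scores works when the clients' subspaces are well separated.

The gap between private and shared randomness in one round is classical for equality (Ambainis, 1996; Newman and Szegedy, 1996). In general, the private-coin cost of a function is at least of the order of the square root of its deterministic cost (Babai and Kimmel, 1997). Fischer et al. (2016) extend this to many players.

### 2.3 Remaining Gaps: Randomness, Scale, and Nonlinearity

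**The Randomness Gap.** The bound of Huang et al. does not cover randomized clients, and it is compatible with messages of length $O(d)$.

**The Square-Root Gap.** A row basis takes $rd$ bits. Arguments that lose a square root therefore stop at $\sqrt{rd}$.

**The Nonlinearity Gap.** Local leverage scores are nonlinear in the data. The reductions to linear sketches of Li et al. (2014) and Hosseini et al. (2019) need very long streams, or a number of players at least of the order of the input dimension. Ours applies to a single client.

## 3 Overview and Problem Setup

### 3.1 Notation

Client $i\in[N]$ holds $A_i\in\{0,1\}^{n_i\times d}$. The stacked matrix $A$ is promised to have rank at most $r$. We write $\mathrm{row}(A)$ for its row space, $\Pi_L$ for the orthogonal projection onto $L$, and $\mathbb R^H$ for the vectors supported on $H$. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

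Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log d$. The translate of a measure $\mu$ by $z$ is $\mu_{+z}$.

### 3.2 Centralized guarantee

A vector $w\in\mathbb R_{\ge0}^d$ is an **$\epsilon$-embedding** of $A$ if
$$(1-\epsilon)\|x\|^2\le\sum_jw_jx_j^2\le(1+\epsilon)\|x\|^2\qquad\text{for all }x\in\mathrm{row}(A).$$
Its support is the set of selected features. This is the conclusion of Lemma 4.1 of Zhang et al. For a constant sampling rate $\rho$, that lemma targets $\epsilon^2=\Theta(r\log r/d)$.

### 3.3 Federated task

**Problem 3.1 (One-Round Feature Selection).** Each client sends the server a string in $\{0,1\}^b$, computed from its own matrix and its random coins. The server may also randomize. On every input it must output, with probability at least $2/3$, an $\epsilon$-embedding with at most $s$ nonzero entries. The *cost* is $b$, and computation is unrestricted. The protocol is *private-coin* if the parties' coins are independent.

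Phase 1 of FL-Sailer has the private-coin form, with $d$ scores per message.

**Remark 3.2.** Averaging local scores already fails on four cells. Let $a\in\{0,1\}^d$ have $d/2$ ones, and obtain $a'$ by exchanging a one and a zero. One client holds the rows $\mathbf 1,a$ and another holds $\mathbf 1,a'$. All local scores equal $2/d$, so the sample is uniform. It makes $a$ and $a'$ identical with probability $(1-\rho)^2-o(1)$. The difficulty in what follows is to rule out every other choice of messages.

## 4 Reducing Arbitrary Messages to Linear Sketches: Theoretical Foundations

**Overview.** Section 4.1 shows that a message carries precise information about a random combination of rows mainly along a few feature directions. Section 4.2 shows that independent clients share few such directions, apart from a set that can be predicted in advance. Section 4.3 describes the resulting hard input.

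### 4.1 A Lifting Theorem for One Client

**Theorem 4.1 (Lifting).** Let $k$ be at least a sufficiently large absolute constant, and let $n=4k\le d$. Let $X$ be an $n\times d$ standard Gaussian matrix, and let $M$ satisfy $I(X;M)\le b$. Let $p_1,\dots,p_k\in\mathbb R^n$ be uniformly random orthonormal vectors, independent of $(X,M)$. Put $\Delta=48b/n^2+4$.

There is side information $\sigma$, generated from these variables and fresh randomness, that determines

- $M$, the vectors $p_1,\dots,p_k$, and the rows $p_1^\top X,\dots,p_{k-1}^\top X$;
- a subspace $L\subseteq\mathbb R^d$ and a probability measure $Q$ on $\mathbb R^d$,

such that
$$\mathbb E\dim L\le\frac{b+d\Delta}{n},\qquad \mathbb E\,\mathrm{KL}\Big(\mathrm{law}(p_k^\top X\mid\sigma)\,\Big\|\,Q*\mathcal N(0,d^{-3}\Pi_{L^\perp})\Big)\le\Delta .$$

A linear sketch can reveal $\widetilde\Omega(b/n)$ coordinates of every row combination, so the subspace $L$ is necessary. Outside $L$, the error is of order $b/n^2$ instead of $b/n$. This extra factor of $n$ is what allows a lower bound of order $rd$. The proof is in Appendix A.

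### 4.2 Common Directions of Independent Clients

Independent Gaussian noises with precision matrices $F_i$ add up to a noise with precision $(\sum_iF_i^{-1})^{-1}$. This matrix is large only in directions where all the $F_i$ are large.

**Lemma 4.2 (Common Directions).** Let $F_1,\dots,F_m$ be independent random positive definite matrices, and let $T\ge2$ be an integer. Suppose $\mathbb E\log\det(I+T^mF_i)\le\beta$ for all $i$. Put $B=(\sum_iF_i^{-1})^{-1}$. Then there is a deterministic $\Lambda\succeq I$ with
$$\log\det\Lambda+T^m\,\mathbb E\log\det(I+\Lambda^{-1}B)\le mT\beta .$$

The first term bounds the number of directions suppressed by $\Lambda$. The second shows that the remaining information decays exponentially in $m$. The proof is in Appendix B.

### 4.3 Construction Overview

We give $m$ clients independent Gaussian matrices $X_i$. One further client receives
$$Y=P_1X_1+\dots+P_mX_m+E+\text{negligible noise},$$
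where each $P_i$ has random orthonormal rows. The matrix $E$ is small and is supported on a hidden set of columns. Its rows avoid the directions suppressed by $\Lambda$. Up to negligible error they lie in the pooled row space, so the selected features must preserve them. All entries are rounded and written in binary.

## 5 The Cost of One Round Without a Shared Seed

**Overview.** We combine the two tools to bound the information that the server obtains about $E$. We then compare it with the information that any valid output must contain.

**Theorem 5.1 (Main Result).** Let $N,r\ge2$, $d\le r^2$, and $\sqrt{r/d}\le\epsilon<1$. Every private-coin protocol for Problem 3.1 with $s\le d/2$ has cost
$$b\;\ge\;\frac{c\,r^{\,2-1/(N-1)}}{\epsilon^2\log^{12}d}-r^2 .$$

*Proof Sketch.* Let $E$ be supported on $h=\widetilde\Theta(r/\epsilon^2)$ random columns.

**Part A: The server learns little.** Apply Theorem 4.1 to each of the $m$ clients and Lemma 4.2 to their sum. The output $w$ then satisfies $I(E;w)=\widetilde O\big(r^{1/(N-1)}(b+r^2)/r\big)$.

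**Part B: A valid output is informative.** A fixed $w$ with at most $d/2$ nonzero entries preserves the rows of $E$ with probability $e^{-\Omega(h)}$. Hence $I(E;w)=\Omega(h)$.

Comparing the two bounds gives the theorem. The complete proof is in Appendix C.

**Remark 5.2.** The proof uses the message length only through $I(X_i;M_i)\le b$. It therefore also lower bounds the mutual information between some client's message and its raw matrix, on the hard distribution. The theorem also holds, with a smaller $c$, when each row has at most $\lceil d/20\rceil$ ones. To see this, split each row of the construction into twenty rows according to the column index modulo 20.

## 6 Protocols with a Shared Seed or Few Clients

**Overview.** Sending a row basis solves the problem with $rd$ bits. We show that this can be improved when the clients share a seed, or when there are few of them.

**Theorem 6.1.** Let $2\le r\le d$, $\epsilon\in(0,1)$, and $s\ge Cr\log r/\epsilon^2$. Problem 3.1 can be solved at cost

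1. $\widetilde O(r^2+\sqrt r\,d)$ with shared randomness;
2. $\widetilde O\big(rd\,(r/d+r^{-1/2})^{1/N}\big)$ with private coins.

The protocol, given in Appendix D, preconditions from a sketch as in Drineas et al. (2012). It then estimates column norms without recovering the columns. The resulting saving of $\sqrt r$ is the effect identified by Ramesh et al. (2019) in support recovery from many samples. Private coins are handled by letting independent samples collide, as in Ambainis (1996).

**Corollary 6.2 (Cost at FL-Sailer's Accuracy).** Fix constants $\rho\in(0,1/2]$ and $\kappa\ge C/\rho$. Let $s=\rho d$ and $\epsilon^2=\kappa r\log r/d<1$. For large $d$, the optimal cost satisfies the following bounds.

| Randomness | Clients | Range of $d$ | Bits per client |
|---|---|---|---|
| Private | $N\ge1+\log_2r$ | $r\log^{14}d\le d\le r^2$ | $\widetilde\Theta(rd)$ |
| Private | $N\ge4$ | $r^{3/2}\le d\le r^2$ | $\widetilde\Omega(r^{1-\frac1{N-1}}d)$ and $\widetilde O(r^{1-\frac1{2N}}d)$ |
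| Shared | any | any | $\widetilde O(r^2+\sqrt r\,d)$ |

*Proof.* Substitute $\epsilon$ into Theorems 5.1 and 6.1. In the first two rows, the subtracted term $r^2$ is of lower order. ∎

## 7 Conclusion

Suppose $r\,\mathrm{polylog}\,d\le d\le r^2$ and there are at least $1+\log_2r$ clients. Then no one-round private-coin protocol achieves FL-Sailer's embedding guarantee on all inputs while saving more than logarithmic factors over sending a row basis. A larger saving requires an assumption on the data or some coordination, such as a shared seed.

This is an asymptotic worst-case result about feature selection, and it does not contradict FL-Sailer's experiments. We leave open the range $d>r^2$ and the exact exponent for a constant number of clients.

## Appendix A: Proof of the Lifting Theorem

In this appendix, the *divergence* of a random vector or matrix is its relative entropy from the standard Gaussian on the same space. We use the chain rule and convexity of relative entropy. We also use superadditivity: the divergences of mutually orthogonal components sum to at most the divergence of the whole. Finally, we use the Donsker–Varadhan inequality
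$$\mathbb E_\mu\log F\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}F.\tag{1}$$

A *tube* is the set of points at distance less than 1 from an affine line. A random matrix $Z$ is **spread** if, for every unit vector $\xi$, the vector $Z\xi$ lies in each tube with probability at most $e^{-n}$.

### A.1 Making the Matrix Spread and Its Rows Weakly Dependent

The next lemma interleaves two known devices: density-restoring partitions (Göös et al., 2017) and correlation reduction by conditioning (Montanari, 2008; Raghavendra and Tan, 2012).

Let $p_1,\dots,p_n$ be a uniformly random orthonormal basis, independent of $(X,M)$. A *state at stage $t$* consists of:

- the message $M$;
- the pairs $(p_\alpha,p_\alpha^\top X)$ for $\alpha\le t$;
- a subspace $L$ and the matrix $X\Pi_L$;
- the answers to the questions asked in the proof below.

The *hidden block* $Z$ is $X$ restricted to $\{p_1,\dots,p_t\}^\perp$ on the left and to $L^\perp$ on the right. We write it in orthonormal bases determined by the state. The state never uses $p_{t+1},\dots,p_n$. Given the state, these vectors are therefore a uniformly random orthonormal basis of the left space, independent of $Z$.

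**Lemma A.1.** There are $t\in[k,2k)$ and a state $\sigma_0$ at stage $t$ such that $Z$ is almost surely spread given $\sigma_0$, and
$$\mathbb E\dim L\le b/n,\qquad I\big(p_{t+1}^\top Z;\,p_{t+2}^\top Z\,\big|\,\sigma_0,p_{t+1},p_{t+2}\big)\le24b/n^2 .$$

*Proof.* Start at stage 0 with $L=\{0\}$. At each stage $t=0,\dots,2k$, repeat the following until $Z$ is spread given the current state.

> Choose a unit vector $\xi\in L^\perp$ and a tube that contains $Z\xi$ with conditional probability $\pi>e^{-n}$. Ask whether it does, and record the answer. If the answer is yes, reveal $Z\xi$ and add $\xi$ to $L$.

Then, if $t<2k$, reveal $p_{t+1}$ and $p_{t+1}^\top X$ and pass to stage $t+1$.

Tubes are open, so the choices can be made measurably from a countable dense family. There are at most $d$ positive answers, and each question has a positive answer with probability greater than $e^{-n}$. The procedure therefore terminates almost surely.

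Let $\mathcal K$ be the expected divergence of $Z$ given the state. Let $\mathcal D$ be the expected divergence of $p^\top Z$ given the state and a fresh uniform unit vector $p$ in the left space. That space has dimension $n'=n-t\ge n/2$, so superadditivity gives $\mathcal D\le2\mathcal K/n$. Initially $\mathcal K=I(X;M)\le b$. We follow both quantities through the three kinds of step.

*Answers.* Group the questions into runs, each ending with a positive answer or with the end of a stage. There are at most $d+2k+1$ runs. One answer has entropy at most $\pi\log(e/\pi)\le(n+1)\pi$. The outcome of a run thus has entropy at most $n+1$ times the probability that it ends positively. Conditioning on this outcome raises $\mathcal K$ by at most that entropy. By convexity it does not lower $\mathcal D$.

*Revealing a column.* A tube in $\mathbb R^{n'}$ has Gaussian measure at most $(e/(n'-1))^{(n'-1)/2}$, which is at most $e^{-4n}$ for large $n$. After a positive answer, $Z\xi$ therefore has divergence $\chi\ge4n$. By the chain rule, revealing it and removing it from $Z$ lowers the conditional expected divergence of $Z$ by exactly $\chi$.

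The divergence of $p^\top Z$ is that of $p^\top Z\xi$, plus that of its other coordinates given $p^\top Z\xi$. The first term averages to at most $2\chi/n$, by superadditivity. The second can only grow when we condition on all of $Z\xi$. So this step lowers the row divergence by at most $2\chi/n$ in conditional expectation.

*Revealing a row.* By the chain rule, this does not raise $\mathcal K$. It raises $\mathcal D$ by exactly $\delta_t$, where $\delta_t$ is the mutual information in the statement, evaluated at the end of stage $t$.

Let $\mathcal C$ be the expected sum of the values $\chi$ so far. At the end of any stage, $\mathcal C\ge4n\,\mathbb E\dim L$, and hence
$$0\le\mathcal K\le b+(n+1)\,\mathbb E\dim L-\mathcal C\le b-\mathcal C/2 .$$
It follows that $\mathcal K\le b$, $\mathcal C\le2b$, and $\mathbb E\dim L\le b/n$. At the end of stage $2k$,
$$\sum_{t<2k}\delta_t\le\mathcal D+\frac{2\mathcal C}{n}\le\frac{6b}{n}.$$
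Some $t\in[k,2k)$ therefore has $\delta_t\le6b/(nk)=24b/n^2$. ∎

### A.2 Smoothness of a Random Row

The idea is to tilt a row slightly toward a second row. By symmetry, the tilt hardly changes the average entropy. If the two rows are weakly dependent, it also acts like a smoothing convolution. The first row must then have been smooth already. The Fourier estimate below is in the spirit of Kaufman's (1968) proof of Marstrand's projection theorem.

**Lemma A.2.** Let $Z$ be a spread $n'\times d'$ matrix of finite divergence, with $2\le n'\le n\le d$ and $1\le d'\le d$. Let $(p,q)$ be an independent, uniformly random orthonormal pair. Let $f_p$ be the density of $y=p^\top Z$ given $p$, and put $\bar f_p=f_p*\mathcal N(0,d^{-3}I)$. Then
$$\mathbb E\min\Big\{\log\frac{f_p(y)}{\bar f_p(y)},\,n\Big\}\le2\,I(p^\top Z;q^\top Z\mid p,q)+3 .$$

*Proof.* Finite divergence ensures that the densities below exist and have finite differential entropy. Write $\delta$ for the mutual information in the statement.

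**Step 1: Tilting preserves entropy.** Choose an independent length $\tau>0$ so that $\omega=\tau q$ has law $\mathcal N(0,d^{-2}\Pi_{p^\perp})$ given $p$. Put $v=\omega^\top Z$. Given $(p,\omega)$, let $\nu$ be the law of $v$ and let $u$ be the density of $y+v$.

The vector $(p+\omega)/\sqrt{1+\tau^2}$ is uniform on the sphere and independent of $\tau$. The scaling rule for differential entropy gives
$$\mathbb E\log\frac{f_p(y)}{u(y+v)}=\frac{d'}2\,\mathbb E\log(1+\tau^2)\le\frac{d'n'}{2d^2}\le\frac12.\tag{2}$$

**Step 2: Tilting removes high frequencies.** Let $Z'$ be an independent copy of $Z$. For fixed $p$, the characteristic function of $\nu$ satisfies
$$\mathbb E_\omega|\hat\nu(\xi)|^2=\mathbb E_{Z,Z'}\exp\Big(-\frac{\|\Pi_{p^\perp}(Z-Z')\xi\|^2}{2d^2}\Big).$$
By spreadness, $\|\Pi_{p^\perp}(Z-Z')\xi\|<\|\xi\|$ has probability at most $e^{-n}$. The right side is thus at most $2e^{-n}$ when $\|\xi\|^2\ge2d^3$. It is always at most 1, so for every $\xi$,
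$$\mathbb E_\omega|\hat\nu(\xi)|^2\le e\cdot e^{-\|\xi\|^2/(2d^3)}+2e^{-n}.\tag{3}$$

Put $g=\min\{f_p/\bar f_p,e^n\}$ and $\psi=\sqrt{f_pg}$. These functions do not depend on $\omega$, and $\|\psi\|_2^2\le e^n$. Let $\gamma$ be the density of $\mathcal N(0,I/(2d^3))$. By Cauchy–Schwarz and the symmetry of $\gamma$,
$$\|\psi*\gamma\|_2^2\le\int(f_p*\gamma)(g*\gamma)=\int\bar f_p\,g\le1 .$$
Plancherel's theorem and (3) now give
$$\mathbb E_\omega\|\psi*\nu\|_2^2\le e\,\|\psi*\gamma\|_2^2+2e^{-n}\|\psi\|_2^2\le e+2.\tag{4}$$

**Step 3: Comparison with independent rows.** Fix $(p,\omega)$. Apply (1) to the joint law of $(y,v)$ and the product of its marginals, with
$$F(y,v)=\sqrt{g(y)\,u(y+v)/f_p(y)}.$$
Under the product law, $\mathbb EF=\int(\psi*\nu)\sqrt u\le\|\psi*\nu\|_2$. Also $I(y;v\mid p,\omega)=\delta$. Averaging over $(p,\omega)$ and using (2), (4), and Jensen's inequality gives
$$\tfrac12\,\mathbb E\log g(y)-\tfrac14\le\delta+\tfrac12\log(e+2).$$
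Hence $\mathbb E\log g(y)\le2\delta+3$. ∎

### A.3 Proof of Theorem 4.1

Take $t$ and $\sigma_0$ from Lemma A.1. The tuple $(p_1,\dots,p_{k-1},p_{t+1})$ has the same law as $(p_1,\dots,p_k)$, and both are independent of $(X,M)$. We may therefore let $p_{t+1}$ play the role of $p_k$, and regard the other basis vectors as fresh randomness.

Given $\sigma_0$, apply Lemma A.2 with $p=p_{t+1}$, and put $J=\log(f_p(y)/\bar f_p(y))$. If $L=\mathbb R^d$, put $J=0$. Averaging over $\sigma_0$ gives
$$\mathbb E\min\{J,n\}\le48b/n^2+3=\Delta-1 .$$
Since $\log x\le x$, we also have $\mathbb E\max\{-J,0\}\le1$. Therefore
$$\Pr[J\ge n]\le\Delta/n,\qquad \mathbb E[J\,\mathbf 1_{J<n}]\le\Delta-1 .$$

Let $\sigma$ consist of $\sigma_0$, $p$, and the indicator of $J\ge n$, with the following choices.

- If $J\ge n$, also reveal $p^\top X$. Replace $L$ by $\mathbb R^d$ and let $Q$ be the point mass at $p^\top X$. The relative entropy is zero, and this case adds at most $d\Delta/n$ to $\mathbb E\dim L$.
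- If $J<n$, keep $L$ and let $Q=\mathrm{law}(p^\top X\mid\sigma_0,p)$.

In the second case, the two measures in the theorem have the same deterministic component in $L$. On $L^\perp$ their densities are $f_p\mathbf 1_{J<n}/\pi$ and $\bar f_p$, where $\pi=\Pr[J<n\mid\sigma_0,p]$. The expected relative entropy is therefore
$$\mathbb E[J\,\mathbf 1_{J<n}]+\mathbb E[\pi\log(1/\pi)]\le\Delta.\qquad∎$$

## Appendix B: Proof of Lemma 4.2

The proof predicts the common directions from independent simulations of the clients. Sampling of this kind appears in Babai and Kimmel (1997) and Croot and Sisask (2010). The iteration is inspired by Konyagin's refinement of the latter (see Sanders, 2013).

For $\Lambda\succ0$ and $B\succeq0$, put $\varphi(\Lambda,B)=\log\det(\Lambda+B)-\log\det\Lambda$. This equals $\log\det(I+B^{1/2}\Lambda^{-1}B^{1/2})$, so it is nonincreasing in $\Lambda$.

Let $B_i=(F_1^{-1}+\dots+F_i^{-1})^{-1}$. Take copies $B_i^{(t)}$ of $B_i$, independent of each other and of everything else. Define
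$$\Lambda_0=I,\qquad\Lambda_i=\Lambda_{i-1}+\sum_{t\le T^i}B_i^{(t)},\qquad\alpha_i=\mathbb E\,\varphi(\Lambda_{i-1},B_i).$$

**Step 1: $\alpha_i\le\beta/T^{i-1}$.** For $i=1$ this follows from the hypothesis. For $1\le i<m$, put
$$C_t=\big((B_i^{(t)})^{-1}+F_{i+1}^{-1}\big)^{-1},\qquad t=1,\dots,T^i+1,$$
with the same $F_{i+1}$ for every $t$. These matrices are exchangeable. They satisfy $C_t\preceq B_i^{(t)}$ and $C_t\preceq F_{i+1}$.

Let $a_t=\mathbb E\,\varphi(I+C_1+\dots+C_{t-1},C_t)$. By exchangeability and monotonicity, $a_t$ is nonincreasing. Telescoping gives
$$\sum_{t\le T^i}a_t=\mathbb E\log\det\Big(I+\sum_{t\le T^i}C_t\Big)\le\mathbb E\log\det(I+T^iF_{i+1})\le\beta .$$
The matrix $C_{T^i+1}$ is a copy of $B_{i+1}$ that is independent of $\Lambda_i$. Moreover $\Lambda_i\succeq I+\sum_{t\le T^i}C_t$. Hence $\alpha_{i+1}\le a_{T^i+1}\le\beta/T^i$.

**Step 2: The size of $\Lambda_{m-1}$.** Adding the summands of $\Lambda_i$ one at a time and using monotonicity gives
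$$\mathbb E[\log\det\Lambda_i-\log\det\Lambda_{i-1}]\le T^i\alpha_i\le T\beta .$$
Thus $\mathbb E\log\det\Lambda_{m-1}+T^m\alpha_m\le mT\beta$. Since $\Lambda_{m-1}$ is independent of $B=B_m$, some realization of $\Lambda_{m-1}$ satisfies the claim. ∎

## Appendix C: Proof of Theorem 5.1

We use two standard estimates. First, for $a\le a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt{a'}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Second, $\Pr[\chi^2_a\le a/2]\le e^{-a/16}$.

### C.1 The Hard Distribution

The hypotheses give $\epsilon^{-2}\le d/r\le r$. We may assume that $r$ and $1/\epsilon$ exceed large absolute constants, since otherwise the claimed bound is negative for small $c$. We may also assume that the output always has at most $d/2$ nonzero entries.

**Parameters.** Put $m=\min\{N-1,\lceil\log_2d\rceil\}$. Let $k$ be the largest even integer not exceeding $r/(61m\log_2d)$, and put
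$$n=4k,\qquad T=\lceil k^{1/m}\rceil,\qquad h=\big\lfloor\min\{10^{-5}k/\epsilon^2,\;k^2\}\big\rfloor .$$
Then $n\le d$, $50k\le h\le d$, $\epsilon h\ge1$, and $k\le T^m\le2^mk\le d^2$.

**Binary encoding.** To encode a real matrix, clip its entries to $[-d,d]$ and round them to multiples of $d^{-9}$. Add $d$ and multiply by $d^9$, which gives integers in $[0,2d^{10}]$. Replace each row by the at most $12\log_2d$ rows of its binary digits. Each rounded row lies in the span of its digit rows and $\mathbf 1$.

**The first $m$ clients.** Client $i\le m$ receives the encoding of an independent $n\times d$ standard Gaussian matrix $X_i$, and sends $M_i$. Let $P_1,\dots,P_m$ be independent $k\times n$ matrices with uniformly random orthonormal rows.

Apply Theorem 4.1 to each $(X_i,M_i,P_i)$ to obtain $\sigma_i,L_i,Q_i$. Because the coins are private, the tuples $(X_i,\sigma_i)$ are independent across $i$. Put
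$$\Gamma_i=d^{-3}\Pi_{L_i^\perp}+d^{-20}I,\qquad F_i=d^{-6}\,\Gamma_i^{-1}.$$
The eigenvalues of $T^mF_i$ are at most $d^{16}$ on $L_i$ and at most $1/d$ on $L_i^\perp$. So Lemma 4.2 applies with
$$\beta=1+17\,\frac{b+d\Delta}{n}\log d .$$
Let $\Lambda$ be the resulting matrix. Let $W$ be the span of its eigenvectors with eigenvalue at least $e$. This subspace is deterministic, and
$$\dim W\le\log\det\Lambda\le mT\beta.\tag{5}$$

**The last client.** Independently of the above, choose a uniformly random $h$-subset $H\subseteq[d]$. Given $H$, let $G$ have $k$ independent rows, each standard Gaussian on $\mathbb R^H\cap W^\perp$. Put $E=d^{-4}G$.

Let $\Xi$ be an independent $k\times d$ matrix with independent $\mathcal N(0,md^{-20})$ entries. Define
$$S=\sum_{i\le m}P_iX_i+\Xi,\qquad Y=S+E .$$
Client $N$ receives the encoding of $Y$ together with the row $\mathbf 1$. Any remaining clients receive a zero row.

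There are at most $(4km+k)\,12\log_2d+1\le r$ nonzero rows, so the input is always valid. The output $w$ is a randomized function of $Y$ and $\Theta=(M_i,P_i)_{i\le m}$.

### C.2 Part A: The Server Learns Little

**Lemma C.1.** $I(E;w)\le2km\Delta+2mT\beta+1$.

*Proof.* **Step 1: Reduction to independent rows.** Let $E^*$ be an independent matrix with $k$ independent $\mathcal N(0,d^{-6}\Lambda^{-1})$ rows. Given $\Theta$, let $\mu$ be the law of $S$ and let $\mu^*$ be the law of $S+E^*$.

Mutual information is at most the expected relative entropy to any reference measure. For each fixed matrix $z$, this gives
$$I(E;w)\le I(E;Y\mid\Theta)\le\mathbb E\,\mathrm{KL}(\mu_{+E}\|\mu^*_{-z})=\mathbb E\,\mathrm{KL}(\mu_{+z}\|\mu^*_{-E}).$$
Average over $z$ distributed as $E^*$. The average of $\mu_{+z}$ is $\mu^*$, so the right side becomes
$$I(E^*;S+E^*\mid\Theta)+\mathbb E\,\mathrm{KL}(\mu^*\|\mu^*_{-E}).$$
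By data processing, the second term is at most $\tfrac12d^6\,\mathbb E\,\mathrm{tr}(E\Lambda E^\top)$. The rows of $E$ lie in $W^\perp$, so this is at most $ekh/(2d^2)\le1$.

**Step 2: Reduction to one row.** The rows of $E^*$ are independent, so
$$I(E^*;S+E^*\mid\Theta)\le\sum_{\alpha\le k}I(E^*_\alpha;S+E^*\mid\Theta,E^*_{-\alpha}).$$
The $k$ terms are equal by symmetry. Let $\zeta$ be the last row of $E^*$, and let $S_k$ be the last row of $S$. The tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ determines $\Theta$. It also determines the other rows of $S$ up to the independent noise in the other rows of $\Xi$. Each term is therefore at most $I(\zeta;S_k+\zeta\mid\sigma)$.

**Step 3: Replacing the messages by Gaussian noise.** Given $\sigma$, let $\eta$ be the law of $S_k$. Put
$$\Gamma=\sum_i\Gamma_i,\qquad\eta'=Q_1*\dots*Q_m*\mathcal N(0,\Gamma),\qquad\eta''=\eta'*\mathcal N(0,d^{-6}\Lambda^{-1}).$$
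The clients remain independent given $\sigma$. Theorem 4.1 and data processing thus give $\mathbb E\,\mathrm{KL}(\eta\|\eta')\le m\Delta$.

Write $D_2(\pi\|\pi')=\log\mathbb E_\pi[d\pi/d\pi']$ for the Rényi divergence of order two. Applying (1) with $F=d\eta'_{+\zeta}/d\eta''$ gives
$$\mathrm{KL}(\eta_{+\zeta}\|\eta'')\le2\,\mathrm{KL}(\eta\|\eta')+D_2(\eta'_{+\zeta}\|\eta'').$$
By data processing, the last term is at most $D_2\big(\mathcal N(\zeta,\Gamma)\,\|\,\mathcal N(0,\Gamma+d^{-6}\Lambda^{-1})\big)$.

In one dimension, for $x\sim\mathcal N(0,\lambda)$, direct integration gives
$$\mathbb E\,D_2\big(\mathcal N(x,1)\|\mathcal N(0,1+\lambda)\big)=\log\frac{1+\lambda}{\sqrt{1+2\lambda}}+\frac{\lambda}{1+2\lambda}\le2\log(1+\lambda).$$
Diagonalize $\Gamma$ and $d^{-6}\Lambda^{-1}$ simultaneously, and note that $d^{-6}\Gamma^{-1}=(\sum_iF_i^{-1})^{-1}=B$. Lemma 4.2 then gives
$$I(\zeta;S_k+\zeta\mid\sigma)\le2m\Delta+2\,\mathbb E\log\det(I+\Lambda^{-1}B)\le2m\Delta+\frac{2mT\beta}{T^m}.$$
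Multiply by $k\le T^m$ and add the term from Step 1. ∎

### C.3 Part B: A Valid Output Is Informative

**Lemma C.2.** If $\dim W\le h/8$, then $I(E;w)\ge ch$.

*Proof.* Split $G$ into two blocks $U,V$ of $k/2$ rows each, and put $D=\mathrm{diag}(w)-I$. Let $\mathcal S$ be the event $\|UDV^\top\|\le17\epsilon h$.

**Step 1: The protocol achieves $\mathcal S$ with probability at least $1/2$.** With probability $1-o(1)$, all of the following hold:

- no entry is clipped;
- $\|U\|,\|V\|\le3\sqrt h$;
- $\|d^4\Xi\|_F\le d^{-3}$.

Assume this, and assume that $w$ is an $\epsilon$-embedding. Write $\hat X_i,\hat Y$ for the rounded matrices. The rows of
$$d^4\Big(\hat Y-\sum_iP_i\hat X_i\Big)=G+R$$
lie in $\mathrm{row}(A)$, and $\|R\|_F\le d^{-3}+(m+1)d^{-4}\le d^{-2}$.

The embedding property gives $|x^\top Dx'|\le\epsilon\|x\|\|x'\|$ for all $x,x'\in\mathrm{row}(A)$. If $R_1,R_2$ are the two blocks of $R$, it follows that
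$$\|(U+R_1)D(V+R_2)^\top\|\le\epsilon(3\sqrt h+1)^2\le16\epsilon h .$$
Since $\mathbf 1\in\mathrm{row}(A)$, we have $\sum_jw_j\le2d$, and so $\|D\|\le2d$. Removing $R_1$ and $R_2$ changes the product by at most $2d\cdot d^{-2}(6\sqrt h+1)\le1\le\epsilon h$ in norm. Thus $\mathcal S$ holds.

**Step 2: A fixed $w$ achieves $\mathcal S$ with probability $e^{-\Omega(h)}$.** Fix $w$ with at most $d/2$ nonzero entries, and let $H'=H\setminus\mathrm{supp}(w)$. By Hoeffding's inequality for sampling without replacement, $|H'|\ge h/4$ except with probability $e^{-h/8}$. Fix such an $H$, and put
$$K=\mathbb R^H\cap W^\perp,\qquad K'=\mathbb R^{H'}\cap W^\perp .$$
Then $K'\subseteq K$ and $\dim K'\ge h/8$. The matrix $D$ acts as $-I$ on $K'$, so $(\Pi_KD\Pi_K)^2\succeq\Pi_{K'}$.

Given $U$, the $k/2$ columns of $UDV^\top$ are independent centered Gaussian vectors with covariance
$$U(\Pi_KD\Pi_K)^2U^\top\succeq U\Pi_{K'}U^\top .$$
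Since $k\le h/50$, the singular value estimate gives $U\Pi_{K'}U^\top\succeq(h/36)I$, except with probability $e^{-\Omega(h)}$.

On this event, $\|UDV^\top\|_F^2$ stochastically dominates $(h/36)\chi^2_{k^2/4}$. It is therefore at least $hk^2/288$, except with probability $e^{-k^2/64}\le e^{-h/64}$. The matrix has $k/2$ rows, so
$$\|UDV^\top\|\ge\sqrt{hk}/12>17\epsilon h,$$
where the last inequality uses $h\le10^{-5}k/\epsilon^2$.

**Step 3: Comparison.** The event $\mathcal S$ has probability at least $1/2$ under the joint law of $(E,w)$. It has probability $e^{-\Omega(h)}$ under the product of the marginals. Data processing gives $I(E;w)\ge\Omega(h)-\log2\ge ch$. ∎

### C.4 Combining the Bounds

If $\dim W>h/8$, use (5). Otherwise use Lemmas C.1 and C.2. In both cases,
$$ch\le km\Delta+mT\beta .$$
Since $\Delta\le48(b+n^2)/n^2$, it follows that
$$b+r^2\;\ge\;b+n^2\;\ge\;\frac{c\,nh}{mT\,(1+d/n^2)\log d}.$$

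We have $m=O(\log d)$ and $n=\Omega(r/\log^2d)$. From $r/\epsilon^2\le d\le r^2$ we obtain
$$h=\Omega\Big(\frac{r}{\epsilon^2\log^4d}\Big),\qquad 1+\frac d{n^2}=O(\log^4d).$$
Finally, $T\le2k^{1/m}\le4r^{1/(N-1)}$, because either $m=N-1$ or $k^{1/m}\le2$. Substituting these estimates proves the theorem. ∎

## Appendix D: Proof of Theorem 6.1

We use two standard results.

- **Uniform approximation (Vapnik–Chervonenkis).** Take a set family of VC dimension $v$. With probability $0.99$, a sample of size at least $Cv$ estimates the measure of every set within $1/50$. This holds for independent samples and for uniform samples without replacement.
- **Leverage score sampling** (Tropp, 2012; Cohen et al., 2015). Suppose $u_j$ is at least the leverage score $\ell_j$ of column $j$. Keep each column independently with probability $\min\{1,Cu_j\log r/\epsilon^2\}$, and weight it by the inverse of this probability. With probability $0.99$, this gives an $\epsilon$-embedding with $O(\sum_ju_j\log r/\epsilon^2)$ features.

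It thus suffices to find overestimates $u_j\ge\ell_j$ with sum $O(r)$. Put $a=C(r+d/\sqrt r)$. If $a\ge d$, sending a row basis meets both bounds. It also meets the second bound if $N\ge\log_2d$. Assume that neither of these shortcuts applies.

**Step 1: Two fixed matrices.** Let $x$ be a unit vector and $\theta$ a uniform sign vector. The Paley–Zygmund and Chebyshev inequalities give
$$\Pr[|\langle x,\theta\rangle|\ge1/2]\ge3/16,\qquad\Pr[|\langle x,\theta\rangle|>10]\le1/100 .$$
These events are unions of two halfspaces, so they form a family of VC dimension $O(d)$. Fix a sign matrix $\Phi$ with $\Theta(d)$ columns, and at least $d$, that estimates all their probabilities within $1/50$. Also let $\Psi$ consist of $d$ rows of a Hadamard matrix of order $d'\in[d,2d)$.

**Step 2: Messages.** Client $i$ picks a basis $A_i'$ among its rows. Consider one copy of $\Phi$ and $O(\log d)$ copies of $\Psi$. The client selects each of their columns $\theta$ independently with probability $\pi$, and sends its index together with $A_i'\theta$.

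With shared randomness, all clients make the same selection and $\pi=a/d$. With private coins, $\pi=(a/d)^{1/N}$. In both cases, each column is *common* to all clients independently with probability $a/d$.

The expected message length is $\widetilde O(rd\pi)$. Truncate messages at 100 times this bound in the shared case, and at $100N$ times this bound in the private case. Truncation occurs with probability at most $0.01$.

**Step 3: Preconditioning.** Let $A'$ be the stack of the $A_i'$. For $x\in\mathrm{row}(A)$, let $q(x)$ be the upper decile of $|\langle x,\theta\rangle|$ over the common columns of $\Phi$. With probability $0.99$ there are at least $a/2$ such columns, and given their number they form a uniform sample.

Restricted to $x\in\mathrm{row}(A)$, the family in Step 1 has VC dimension $O(r)$. So with probability $0.98$,
$$\|x\|/2\le q(x)\le10\|x\|\qquad\text{for all }x\in\mathrm{row}(A).$$

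The server knows $q(A'^\top y)$ for every $y$. It finds $\Gamma\succeq0$ such that
$$\tfrac14\,y^\top\Gamma y\le q(A'^\top y)^2\le100\,y^\top\Gamma y\qquad\text{for all }y.$$
One solution is $A'A'^\top$, and every solution is within a factor 400 of it. The matrix $V=\Gamma^{\dagger/2}A'/20$ therefore has the same row space as $A$. The nonzero eigenvalues of $VV^\top$ lie in $[400^{-2},1]$.

Write $v_j$ for the columns of $V$ and $\lambda_j=\|v_j\|^2$. Then $\sum_j\lambda_j\le r$ and $\ell_j\le400^2\lambda_j$.

**Step 4: Estimating column norms.** From one copy of $\Psi$, the server computes
$$\hat v_j=\frac d{ad'}\sum_{l\text{ common}}\Psi_{jl}\,V\Psi_{:,l}.$$
Since $\Psi\Psi^\top=d'I$, this vector has mean $v_j$. Its covariance satisfies $\Sigma\preceq VV^\top/a$.

Let $\hat v_j'$ come from a second copy. Then $\langle\hat v_j,\hat v_j'\rangle$ has mean $\lambda_j$ and variance
$$2v_j^\top\Sigma v_j+\mathrm{tr}\,\Sigma^2\le\frac{2\lambda_j}a+\frac r{a^2}\le\frac1{40}\Big(\lambda_j+\frac rd\Big)^2 .$$

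Let $\hat\lambda_j$ be the median over $O(\log d)$ independent pairs of copies. With probability $0.99$, we have $|\hat\lambda_j-\lambda_j|\le(\lambda_j+r/d)/2$ for all $j$. The numbers $u_j=2\cdot400^2(\hat\lambda_j+r/d)$ then overestimate the leverage scores and sum to $O(r)$. The total failure probability is less than $1/3$. ∎
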